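# Exact efficiency of orthogonal spectral anonymization for high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral anonymization (SA) releases a data set after scrambling each of its principal components separately. For normal data of fixed dimension, Perkonoja and Virta showed that this doubles the asymptotic variances of the sample covariances between the components. We determine how far their factor two can be improved for normal data when the dimension $p$ grows and $p/n\to\gamma<\infty$. For the orthogonal variant $\mathcal O$-SA and any nonsingular covariance matrix, the release retains an explicit fraction $e(\gamma)$ of the Fisher information about that matrix, in all but a vanishing proportion of directions. This fraction equals $1/2$ at $\gamma=0$, exceeds $1/2$ for every $\gamma>0$, and tends to one as $\gamma\to\infty$. For $\gamma>0$ and covariance matrices local to the identity, an explicit estimator of a covariance attains the efficiency $e(\gamma)$ under all three forms of SA, and under $\mathcal O$-SA no regular estimator does better. For the leading eigenvector of a single-spike model with $\gamma>0$, the factor two cannot be improved: the limiting minimax risk under $\mathcal O$-SA is twice the risk of principal component analysis on the original data, truncated at the trivial value one.

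## 1 Introduction

The utility of anonymized data is usually assessed by computing a familiar statistic from the release and comparing it with its original value. Such a comparison does not show whether the missing precision has been destroyed or whether a better analysis would recover it. In this work we study that question for the spectral anonymization (SA) of Lasko and Vinterbo [10], when the number of variables is large.

Let $X_n\in\mathbb R^{n\times p}$ be the data, $\bar x_n$ their mean and $H_n:=I_n-1_n1_n'/n$. Write $H_nX_n=U_nD_nV_n'$ for the singular value decomposition (SVD), keeping the $r:=\min(p,n-1)$ non-zero singular values. SA multiplies each column of $U_n$ by its own independent random matrix, collects the results into $U_{n0}$, and releases
$$X_{n,\mathcal A}=U_{n0}D_nV_n'+1_n\bar x_n' .$$
The random matrices are uniform permutation matrices ($\mathcal A=\mathcal P$), sign-change matrices ($\mathcal A=\mathcal J$) or orthogonal matrices ($\mathcal A=\mathcal O$). We denote the sample covariance matrices of $X_n$ and $X_{n,\mathcal A}$, with divisor $n$, by $S_n$ and $S_{n,\mathcal A}$.

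The last two variants are due to Perkonoja and Virta [15], who recommend $\mathcal O$-SA. They considered normal data with fixed $p$ and distinct eigenvalues. They proved that the efficiency of $S_{n,\mathcal A}$ relative to $S_n$ is one for the $p$ variances in the eigenbasis and one half for the $p(p-1)/2$ covariances.

Our first main contribution is the exact amount of information in an $\mathcal O$-SA release of normal data when $p\to\infty$ and $p/n\to\gamma$. Whatever the covariance matrix, the efficiency is an explicit number $e(\gamma)$ in all but $o(p^2)$ directions. In this sense the constant $1/2$ is optimal if $\gamma=0$ and is not optimal for any $\gamma>0$.

Our second main contribution is an estimator that attains $e(\gamma)$, for $\gamma>0$ and locally at the identity covariance matrix, under all three forms of SA. We also give a globally valid example in fixed dimension. If sufficiently many noise variables are appended to the data, the unchanged $\mathcal O$-SA algorithm permits unbiased estimation with efficiency arbitrarily close to one.

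Our third main contribution is a lower bound for all estimators of the leading principal component of a single-spike normal model with $\gamma>0$. There $\mathcal O$-SA doubles the risk exactly, up to truncation at the trivial risk. As a result, the sample size needed to find a spike of strength $\theta$ grows by the factor $2+\theta$.

The closest earlier result is that of [15]. The same factor two occurs for the parametric bootstrap in fixed dimension [1]. The general upper bound for synthetic data is the information in the original sample [8], and methods that copy the first two moments exactly attain it for normal data [6], so our lower bounds are specific to SA.

We borrow several tools from random matrix theory. Our eigenvalue transformation is the shrinkage formula of Ledoit and Péché [11], evaluated for the spectral law of a product of Gaussian matrices [13]. The eigenvector computation follows Benaych-Georges and Nadakuditi [4]. The optimality of spectral estimators under rotation invariance is also a known principle [5]. That principle does not give our first result, since SA is not affine equivariant and the invariance fails for a general covariance matrix. We replace it with a relative entropy argument.

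Section 2 states the main results, Section 3 gives examples and Section 4 concludes. The proofs are collected in Appendix A.

## 2 Asymptotic utility in high dimensions

We treat the covariance matrix first and its leading eigenvector second. No condition is placed on the eigenvalue gaps or on the condition number.

**Assumption 1.** The rows of $X_n$ are i.i.d. from $\mathcal N_p(\mu_n,\Sigma_n)$ with $\Sigma_n$ positive definite, $p\to\infty$ and $p/n\to\gamma\in[0,\infty)$.

### 2.1 Covariance matrix

Equip the symmetric $p\times p$ matrices, a space of dimension $d:=p(p+1)/2$, with the inner product $\langle\Gamma_1,\Gamma_2\rangle=\operatorname{tr}(\Gamma_1\Gamma_2)$. Parametrize the covariance matrix as $\Sigma_n^{1/2}(I_p+\Gamma)\Sigma_n^{1/2}$, using the symmetric square root. At $\Gamma=0$, the Fisher information of $X_n$ about $\Gamma$ is $n/2$ times the identity. We write that of the release as $(n/2)\mathcal I_n$. The eigenvalues $e_{n1},\dots,e_{nd}\in[0,1]$ of $\mathcal I_n$ are thus efficiencies of the release itself, with no reference to an estimator.

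Set $e(0):=1/2$. For $\gamma>0$, let $u_\pm:=2+(\gamma\pm\sqrt{\gamma^2+8\gamma})/2$ and
$$e(\gamma):=1-\frac1{2\pi\gamma}\int_{\max(u_-,\gamma)}^{u_+}\frac{2u^2-\gamma u-\gamma}{u^{5/2}}\sqrt{\frac{(u_+-u)(u-u_-)}{u-\gamma}}\,du. \tag{1}$$
We show in Lemma 1 that
$$\max\Big\{\frac12,\frac{\gamma}{1+\gamma}\Big\}<e(\gamma)<1\qquad\text{for all }\gamma>0. \tag{2}$$

By *noisy $\mathcal P$-SA* we mean $\mathcal P$-SA followed by the addition of independent $\mathcal N_p(0,\epsilon^2S_n)$ noise to each record, where $\epsilon>0$ is fixed and may be arbitrarily small.

**Theorem 1.** *Under Assumption 1, the following hold for $\mathcal O$-SA as $n\to\infty$. If $\gamma>0$, they also hold for noisy $\mathcal P$-SA.*

*(i) $d^{-1}\sum_{a=1}^d|e_{na}-e(\gamma)|\to0$.*

*(ii) If $\Sigma_n$ is a multiple of $I_p$, then $\langle\Gamma,\mathcal I_n\Gamma\rangle\to e(\gamma)$ uniformly over traceless $\Gamma$ with $\|\Gamma\|_F=1$.*

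*(iii) Every unbiased estimator $\hat\Sigma_n$ that is computed from the release and has locally bounded second moments satisfies*
$$\mathrm E\big\|\Sigma_n^{-1/2}(\hat\Sigma_n-\Sigma_n)\Sigma_n^{-1/2}\big\|_F^2\ge\Big\{\frac1{e(\gamma)}-o(1)\Big\}\frac{p^2}n .$$

On the original data, the unbiased sample covariance matrix has risk $\{1+o(1)\}p^2/n$ in (iii). The factor two therefore cannot be brought below $1/e(\gamma)$ by any unbiased estimator.

We next construct an estimator that reaches this factor locally. For $\gamma>0$, put $\delta(0):=0$, and for $x>0$ let $\delta(x)$ be the unique solution $\delta>\max(0,\gamma-1)$ of
$$x=\frac{\delta^2(\delta+1-\gamma)}{\delta+1}. \tag{3}$$
Functions are applied to symmetric matrices through their eigenvalues. A *local sequence* is one of the form $\Sigma_n=I_p+\Gamma/\sqrt n$, where $\Gamma$ is a fixed symmetric matrix bordered with zeros. An estimator $\tilde\sigma_n$ of $(\Sigma_n)_{12}$ is *regular* if $\sqrt n\{\tilde\sigma_n-(\Sigma_n)_{12}\}$ has the same limiting distribution along all local sequences.

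**Theorem 2.** *Under Assumption 1 with $\gamma>0$, we have along every local sequence, for $\mathcal A\in\{\mathcal P,\mathcal J,\mathcal O\}$,*
$$\sqrt n\Big\{\frac{\delta(S_{n,\mathcal A})_{12}}{e(\gamma)}-(\Sigma_n)_{12}\Big\}\rightsquigarrow\mathcal N\Big(0,\frac1{e(\gamma)}\Big),$$
*whereas $\sqrt n(S_{n,\mathcal O}-\Sigma_n)_{12}\rightsquigarrow\mathcal N(0,2)$. The limiting distribution of every regular estimator computed from $X_{n,\mathcal O}$ has variance at least $1/e(\gamma)$.*

The corresponding variance for the original data is one. Thus the anonymized sample covariance keeps its 50% efficiency in high dimensions, but it no longer uses all the information in the release. The improved estimator depends on every column, including those that were independent of the first two before anonymization.

### 2.2 Leading principal component

Let now $\Sigma_n=I_p+\theta vv'$, where $\theta>0$ is fixed and the unit vector $v$ is unknown. We measure the error of a unit vector $\hat v$ by $1-(\hat v'v)^2$. The error of the leading eigenvector of $S_n$ is known [4, 14] to converge to $\min(1,\rho)$, where
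$$\rho:=\frac{\gamma(1+\theta)}{\theta(\theta+\gamma)} .$$

**Theorem 3.** *Under Assumption 1 with $\gamma>0$ and $\Sigma_n=I_p+\theta vv'$, we have*
$$\inf_{\hat v}\ \sup_{\mu_n,\,v}\ \mathrm E\{1-(\hat v'v)^2\}\to\min(1,2\rho),$$
*where the infimum is over all estimators computed from $X_{n,\mathcal O}$. The leading eigenvector of $S_{n,\mathcal O}$ attains the limit.*

Principal component analysis of the original data beats a random guess when $\theta^2>\gamma$. After $\mathcal O$-SA, some estimator does so if and only if $\theta^2>\gamma(2+\theta)$. The required sample size therefore rises from $p/\theta^2$ to $(2+\theta)p/\theta^2$. A component whose limiting squared overlap with the truth was at most one half is lost altogether.

## 3 Examples

### 3.1 Numerical values

The table gives rounded values of (1) and of the critical spike strengths before and after $\mathcal O$-SA. For $\gamma=1$, the substitution $u=4\cos^2\phi$ gives $e(1)=9\sqrt3/(4\pi)-2/3$.

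| $\gamma$ | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Efficiency $e(\gamma)$ | 0.53 | 0.57 | 0.68 | 0.83 | 0.91 |
| Critical $\theta$, original data | 0.71 | 1 | 1.41 | 2.24 | 3.16 |
| Critical $\theta$, $\mathcal O$-SA | 1.28 | 2 | 3.24 | 6.53 | 11.71 |

### 3.2 Padding data of fixed dimension

The gain in efficiency is also available for the fixed-dimensional data studied in [15].

**Proposition 1.** *Let $X_1$ have $n$ i.i.d. rows from $\mathcal N_k(\mu,\Sigma)$, with $k$ and the positive definite $\Sigma$ fixed. Append $q>n$ independent standard normal columns, where $q/n\to\gamma\in(1,\infty)$, and apply $\mathcal O$-SA. Let $(Y_1\mid Y_2)$ be the centered release, with $Y_1$ its first $k$ columns, and let $^+$ denote the pseudoinverse. Then*
$$\hat\Sigma:=\frac{q-n}{n-1}\,Y_1'(Y_2Y_2')^+Y_1$$
*is unbiased for $\Sigma$ and asymptotically normal. Its limiting covariance matrix is $\gamma/(\gamma-1)$ times that of the sample covariance matrix of $X_1$.*

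This factor is below two as soon as $\gamma>2$, and it tends to one as $\gamma\to\infty$.

## 4 Conclusion

For high-dimensional normal data, the cost of $\mathcal O$-SA depends on what is estimated. The efficiency for covariances lies strictly between 50% and 100% when $\gamma>0$. For a single spike the doubling of the risk is unavoidable, and it can erase a component that was visible in the original data.

Higher efficiency does not imply safety. When $p\ge n$, the records released by $\mathcal O$-SA span the same proper affine subspace as the original records, so the membership of a fully known record can be tested exactly. We make no privacy claim for the padded release either.

We have not proved the lower bounds for $\mathcal J$-SA or for $\mathcal P$-SA without noise. For these two methods, Theorem 2 shows only that the efficiency at the identity is at least $e(\gamma)$, and whether they retain more is open. It would also be useful to know which structural assumptions on $\Sigma_n$ allow a single estimator to attain $e(\gamma)$ globally.

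## A Proofs of technical results

We drop the subscript $n$. We write $\|\cdot\|$ for the operator norm, $|M|:=\|M\|_F/\sqrt p$ for a matrix $M$, and $\eta:=\sqrt{p/n}$. Define
$$A:=DV'\Sigma^{-1/2}/\sqrt n,\quad W:=A'A,\quad Z:=U_0,\quad B:=ZA,\quad T:=B'B,\quad T_c:=B'HB .$$
Then $nW$ is standard Wishart with $n-1$ degrees of freedom. The release is $Y=\sqrt nB\Sigma^{1/2}+1\bar x'$, its whitened sample covariance matrix is $T_c$, and $\bar x$ is independent of $(W,B)$. For $\mathcal O$-SA, the columns of $Z$ are i.i.d. uniform on the unit sphere and independent of $X$.

For noisy $\mathcal P$-SA we put instead $Z:=(U_0+\epsilon N/\sqrt n)/\sqrt{1+\epsilon^2}$, with $N$ standard Gaussian. Again $Y$ is a function of $(B,\bar x)$, and $T_c$ is a function of $Y$.

Let $G$ be an $n\times r$ standard Gaussian matrix independent of $X$, and set $B^*:=GA/\sqrt n$ and $T^*:=B^{*\prime}B^*$. Given $W$, the rows of $\sqrt nB^*$ are i.i.d. $\mathcal N_p(0,W)$. Hence the law of $(W,B^*)$ does not depend on $\Sigma$, and $T^*$ is orthogonally invariant.

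The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+y$ of $\sqrt a$ with probability at least $1-2e^{-y^2/2}$ [9]. Each of $\|W\|$, $\|G\|/\sqrt n$ and $\|W-I\|/\eta$ is therefore at most a constant plus a term that vanishes in every $L^q$.

For a law $F$ on $[0,\infty)$, write $t_F(z):=\int x(z-x)^{-1}dF(x)$. We use the following result [2, 16]. Suppose that $p/n\to\gamma>0$ and that the spectral distributions of positive semidefinite population covariance matrices converge to a compactly supported $F_0$. Then those of the Gaussian sample covariance matrices converge to a law $F$ with $t_F(z)=t_{F_0}(z/\{1+\gamma t_F(z)\})$ on $\mathbb C^+$. If the population norms converge to $\max\operatorname{supp}F_0$, then the sample norms converge to $\max\operatorname{supp}F$.

Applying this twice shows that, for $\gamma>0$, the spectral distribution of $T^*$ converges to a law $F$ whose transform $t=t_F$ satisfies
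$$z=\psi(t),\qquad\psi(t):=(1+t)(1+\gamma t)^2/t. \tag{4}$$
Moreover, $\|T^*\|$ and $\|B^{*\prime}HB^*\|$ converge in probability to $x_+:=\max\operatorname{supp}F$. Expanding (4) at infinity gives $\int x\,dF=1$ and $\int x^2dF=1+2\gamma$.

**Lemma 1.** *Let $\gamma>0$. Then $F$ has mass $(1-1/\gamma)_+$ at zero and a density elsewhere, and $\delta(x_+)=u_+-1$. For bounded continuous $f$, we have $p^{-1}\operatorname{tr}\{Wf(T^*)\}\to_p\int f\delta\,dF$. Furthermore, (2) holds and*
$$\int\delta\,dF=1,\qquad\int x\delta\,dF=1+\gamma,\qquad\int\delta^2dF=1+\gamma e(\gamma).$$

*Proof.* By (4), $s:=1+\gamma t$ solves $s^3+(\gamma-1)s^2-zs+z=0$. At each real point, the cluster set of $s$ is connected and consists of roots of this cubic. Hence $s$ extends continuously to the real axis. At zero, $F\{0\}=1+t(0)\in\{0,1-1/\gamma\}$. Since $T^*$ has rank $r$, we get $F\{0\}=(1-1/\gamma)_+$.

For $z=x>0$, put $\delta=\delta(x)$ and $u=1+\delta$. By (3), the cubic factors as
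$$(s+\delta)\{s^2-(u-\gamma)s+x/\delta\}.$$
It has non-real roots exactly when $\max(u_-,\gamma)<u<u_+$. These roots have squared modulus $x/\delta$ and imaginary parts $\pm b$, where $b>0$ and
$$b^2=(u-\gamma)(u_+-u)(u-u_-)/(4u).$$
The three roots are distinct on this interval, so $s$ is either real throughout it or non-real throughout it. By Stieltjes inversion, $x\,dF(x)=|\operatorname{Im}s|\,dx/(\pi\gamma)$. This measure is not zero, so the second case holds. Thus, away from zero, $F$ is carried by the interval and $dF=b\,dx/(\pi\gamma x)$ there.

The next step is the argument of [11]. Let $y_i'$ be the rows of $B^*$, and put
$$q_i:=y_i'(T^*-y_iy_i'-z)^{-1}y_i,\qquad\Theta:=n^{-1}\operatorname{tr}\{W(T^*-z)^{-1}\}.$$
The Sherman–Morrison formula gives
$$n^{-1}\operatorname{tr}\{T^*(T^*-z)^{-1}\}=1-n^{-1}\sum_i(1+q_i)^{-1}.$$
The variance formula for Gaussian quadratic forms and the rank-one resolvent bound give $q_i-\Theta\to0$ in $L^2$. Both $|1+q_i|$ and $|1+\Theta|$ are at least $\operatorname{Im}z/|z|$. Hence $\Theta\to_p1/s-1$.

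The measures $f\mapsto p^{-1}\operatorname{tr}\{Wf(T^*)\}$ therefore converge to a probability measure $\nu$ with $\gamma\int(x-z)^{-1}d\nu=1/s-1$. On $(0,\infty)$, inversion gives $d\nu=b\,dx/(\pi\gamma|s|^2)=\delta\,dF$. There is no atom at zero, because $z/s=s(s+\gamma-1)/(s-1)\to0$ as $z\to0$. So $d\nu=\delta\,dF$ and $\int\delta\,dF=1$. Expanding $1/s$ at infinity gives $\int x\delta\,dF=1+\gamma$.

In the variable $u$,
$$\delta\,dF=\frac b{\pi\gamma}\,\frac{2u^2-\gamma u-\gamma}{u(u-\gamma)}\,du ,$$
so (1) says that $e(\gamma)=\int(1+\delta)^{-1}dF<1$. Jensen's inequality gives $e(\gamma)>1/2$. For $\gamma>1$, applying it on $(0,\infty)$, which has mass $1/\gamma$, gives $e(\gamma)>\gamma/(1+\gamma)$. This proves (2).

Finally, differentiation verifies that
$$\Big(\delta-1-\gamma+\frac\gamma{1+\delta}\Big)\delta\,dF=-\frac2{3\pi\gamma}\,d\Big(\frac{4u-\gamma}{u-\gamma}\,b^3\Big).$$
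The function on the right vanishes at both endpoints. Integrating gives $\int\delta^2dF-1-\gamma+\gamma\{1-e(\gamma)\}=0$. ∎

For $\gamma>0$, call a sequence of random $n\times p$ matrices $B_1$ of rank at most $r$ *typical* if $T_1=B_1'B_1$ satisfies, for all bounded continuous $f$,
$$p^{-1}\operatorname{tr}f(T_1)\to_p\int f\,dF,\qquad p^{-1}\operatorname{tr}\{Wf(T_1)\}\to_p\int f\delta\,dF,\qquad p^{-1}\operatorname{tr}T_1\to_p1 .$$
By the above, $B^*$ is typical.

**Lemma 2.** *Let $B_1$ be typical.*

*(a) We have $p^{-1}\operatorname{tr}\delta(T_1)\to_p1$ and $\|\delta(T_1)\|=o_p(\sqrt p)$. Both $|\delta(T_1)|^2$ and $p^{-1}\operatorname{tr}\{W\delta(T_1)\}$ converge in probability to $1+\gamma e(\gamma)$.*

*(b) If $B_2$ has rank at most $r$ and $|B_1-B_2|\to_p0$, then $B_2$ is typical and $|\delta(T_1)-\delta(T_2)|\to_p0$, where $T_2=B_2'B_2$.*

*Proof.* Weak convergence and the rank bound show that the proportion of zero eigenvalues of $T_1$ tends to $F\{0\}$. The function $\delta$ is continuous on $(0,\infty)$, and (3) gives $\delta(x)\le\gamma+\sqrt x$. Since first moments converge,
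$$|\delta(T_1)-f(T_1)|^2\to_p\int(\delta-f)^2dF \tag{5}$$
for every smooth $f$ with compact support in $(0,\infty)$. The right side can be made arbitrarily small, so (a) follows from Lemma 1.

For smooth compactly supported $f$, the map $y\mapsto f(y^2)$ is Lipschitz. It is therefore Lipschitz on symmetric matrices in the Frobenius norm. Applying it to the symmetric dilations of $B_1$ and $B_2$ gives $|f(T_1)-f(T_2)|\le C_f|B_1-B_2|$. Together with $p^{-1}\operatorname{tr}T_2=|B_2|^2$, this shows that $B_2$ is typical. The last claim then follows from (5). ∎

The next lemma compares SA with Gaussian resampling. For a random matrix $\tilde W$, let $\kappa$ denote the relative entropy of the law of $(\tilde W,B)$ with respect to that of $(W,B^*)$.

**Lemma 3.** *(a) For $\mathcal O$-SA, one can choose $G$ and $\tilde W$ so that $\|B-B^*\|+\|\tilde W-W\|=o(\eta)$ in every $L^q$ and $\kappa=O(p^{3/2})$.*

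*(b) Let $\gamma>0$. For $\mathcal P$-SA, with or without noise, one can choose $G$ so that $|B-B^*|\to_p0$. With noise, $\tilde W:=W$ gives $\kappa=o(p^2)$.*

*Proof.* (a) Let $\zeta_1,\dots,\zeta_r$ be i.i.d. $\chi^2_n/n$ variables, independent of $(X,Z)$. For $q\ge4$, the variable $\omega:=\max_k|\zeta_k^{-1}-1|$ has $L^q$-norm $O(p^{1/q}n^{-1/2})=o(\eta)$. The matrix $G:=\sqrt nZ\operatorname{diag}(\zeta)^{1/2}$ is standard Gaussian, and $\|B-B^*\|\le\omega\|G\|\|A\|/\sqrt n$.

Order the non-zero eigenvalues of $S$ as $l_1<\dots<l_r$, and give the columns $v_k$ of $V$ random signs. By the Jacobian of the SVD [12, 17], the density of $(l,V)$ with respect to the product of Lebesgue and uniform measure is
$$g(l,V)\propto\prod_kl_k^{(|n-1-p|-1)/2}\prod_{j<k}(l_k-l_j)\,\exp\Big(-\frac n2\sum_kl_kv_k'\Sigma^{-1}v_k\Big).$$
Let $\tilde\zeta_1>\dots>\tilde\zeta_r$ be the $\zeta_k$ sorted in the *opposite* order, and define
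$$\tilde G:=\sqrt nZ\operatorname{diag}(\tilde\zeta)^{1/2},\qquad\tilde l_k:=l_k/\tilde\zeta_k,\qquad\tilde W:=A'\operatorname{diag}(\tilde\zeta)^{-1}A .$$
Then $\|\tilde W-W\|\le\omega\|W\|$. The map that takes $(l,V,G)$ to $(W,B^*)$ takes $(\tilde l,V,\tilde G)$ to $(\tilde W,B)$. So $\kappa$ is at most the relative entropy between the laws of these triples.

The matrix $\tilde G$ is standard Gaussian conditioned on an event of probability $1/r!$. Given $\tilde G$, the density of $(\tilde l,V)$ is $g(l,V)\prod_k\tilde\zeta_k$. Therefore
$$\kappa\le\log r!+\mathrm E\log\frac{g(l,V)\prod_k\tilde\zeta_k}{g(\tilde l,V)} .$$
The opposite ordering gives $\tilde l_k-\tilde l_j\ge(l_k-l_j)/(\tilde\zeta_j\tilde\zeta_k)^{1/2}$ for $j<k$. With $a_k:=l_kv_k'\Sigma^{-1}v_k=(AA')_{kk}$, we obtain
$$\kappa\le\log r!+\frac{\max(p,n-1)}2\sum_k\mathrm E\log\zeta_k+\frac n2\,\mathrm E\sum_k(\tilde\zeta_k^{-1}-1)a_k .$$
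The middle term is non-positive. Since $|a_k-1|\le\|W-I\|$ and $\mathrm E\zeta_1^{-1}=n/(n-2)$, the last term is at most
$$\frac{nr}{n-2}+\frac{nr}2\,\mathrm E|\zeta_1^{-1}-1|\ \mathrm E\|W-I\|=O(p^{3/2}).$$

(b) Take a standard Gaussian $G_0$ independent of $X$. Permute the $k$th column $u_k$ of $U$ into the same order as the $k$th column of $G_0$. These permutations are i.i.d. uniform and independent of $X$, so they realize $\mathcal P$-SA.

The distance between the $k$th columns of $U_0$ and $G_0/\sqrt n$ is then the quadratic Wasserstein distance between the empirical distributions of $\sqrt nu_k$ and of the $k$th column of $G_0$. Both converge to $\mathcal N(0,1)$ in this distance, in mean square, because $u_k$ is uniform on the unit sphere of $1^\perp$. Hence $\mathrm E\|U_0-G_0/\sqrt n\|_F^2=o(p)$.

Without noise, take $G=G_0$. With noise, take $G=(G_0+\epsilon N)/\sqrt{1+\epsilon^2}$. In the latter case, given $(X,G_0)$, the matrices $Z$ and $G/\sqrt n$ are Gaussian with the same covariance. Thus $\kappa\le n\,\mathrm E\|U_0-G_0/\sqrt n\|_F^2/(2\epsilon^2)=o(p^2)$. ∎

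The next two lemmas show that a small $\kappa$ forces $M:=\mathrm E(\tilde W\mid B)$ to be close to a function of $T$. If $\kappa<\infty$, then $\tilde W$ and $T$ almost surely have the same range $\mathcal R$, of dimension $r$, because this is true of $W$ and $T^*$. We define $K:=T^{-1/2}MT^{-1/2}$ as an operator on $\mathcal R$.

**Lemma 4.** *With the minimum taken over orthogonal maps $Q$ of $\mathcal R$,*
$$\mathrm E\Big\{\operatorname{tr}(TK)-\min_Q\operatorname{tr}(QTQ'K)\Big\}\le2\kappa/n .$$

*Proof.* Given its range, the restriction of $nW$ to that range is standard Wishart with $\max(p,n-1)$ degrees of freedom. By Bayes' formula, the density of this restriction given $B^*=B$ is proportional to $(\det W)^c\exp\{-\frac n2\operatorname{tr}(W+W^{-1}T)\}$ for some constant $c$. Hence $L=T^{-1/2}WT^{-1/2}$ has the conditional density
$$\pi_T(L)\propto(\det L)^c\exp\Big\{-\frac n2\operatorname{tr}L^{-1}-\frac n2\operatorname{tr}(TL)\Big\}.$$
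Its normalizing constant is unchanged when $T$ is replaced by $QTQ'$.

Let $P_B$ be the conditional law of $T^{-1/2}\tilde WT^{-1/2}$ given $B$, whose mean is $K$. For every $Q$,
$$0\le\mathrm{KL}(P_B\,\|\,\pi_{QTQ'})=\mathrm{KL}(P_B\,\|\,\pi_T)+\frac n2\operatorname{tr}\{(QTQ'-T)K\}.$$
By the chain rule, $\mathrm E\,\mathrm{KL}(P_B\|\pi_T)\le\kappa$, and the claim follows. ∎

**Lemma 5.** *Let $T_m,K_m$ be deterministic symmetric $m\times m$ matrices with bounded norms, $m\to\infty$, and let $\varphi$ be continuous. Suppose that*

1. *the spectral distribution of $T_m$ converges to an atomless law,*
2. *$\operatorname{tr}[f(T_m)\{K_m-\varphi(T_m)\}]=o(m)$ for every continuous $f$,*
3. *$\operatorname{tr}(T_mK_m)-\min_Q\operatorname{tr}(QT_mQ'K_m)=o(m)$, the minimum being over orthogonal $Q$.*

*Then $\|K_m-\varphi(T_m)\|_F^2=o(m)$.*

*Proof.* Work in a basis where $T_m=\operatorname{diag}(x_1\le\dots\le x_m)$. Let $k_j$ be the diagonal elements of $K_m$ and $\lambda_1\ge\dots\ge\lambda_m$ its eigenvalues. The partial sums $R_j:=\sum_{i\le j}(\lambda_i-k_i)$ are non-negative by Ky Fan's inequality. They have bounded increments, and $R_m=0$. Summation by parts and condition 3 give
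$$\sum_{j<m}(x_{j+1}-x_j)R_j=\sum_jx_j(k_j-\lambda_j)=o(m).$$
Suppose that $\max_jR_j\ge cm$ along a subsequence, for some $c>0$. Then $R_j\ge cm/2$ on a block of consecutive indices of length proportional to $m$. By condition 1, the increase of $x_j$ across such a block is bounded away from zero, which contradicts the display. So $\max_jR_j=o(m)$.

The signed measures with masses $\{k_i-\varphi(x_i)\}/m$ at the points $x_i$ tend weakly to zero by condition 2. They are dominated by a multiple of the spectral distribution. By condition 1, the partial sums of $k_i-\varphi(x_i)$ are therefore uniformly $o(m)$, and hence so are those of $\lambda_i-\varphi(x_i)$.

Since $(\lambda_j)$ is monotone and bounded, a second summation by parts gives $\sum_j\lambda_j^2=\sum_j\lambda_j\varphi(x_j)+o(m)$. It follows that $\|K_m\|_F^2\le\|\varphi(T_m)\|_F^2+o(m)$. Condition 2 gives $\operatorname{tr}\{K_m\varphi(T_m)\}=\|\varphi(T_m)\|_F^2+o(m)$. Expanding $\|K_m-\varphi(T_m)\|_F^2$ finishes the proof. ∎

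By passing to almost surely convergent subsequences, Lemma 5 also holds with its hypotheses and conclusion understood in probability.

*Proof of Theorem 1.* For $\gamma=0$, set $\delta(x):=(1+x)/2$. We first show that
$$\mathrm E|\mathrm E(W\mid B)-\delta(T_c)|^2=o(\eta^2),\qquad\mathrm E|\delta(T_c)-\delta(T^*)|^2=o(\eta^2), \tag{6}$$
$$\mathrm E|\delta(T^*)-I|^2=\{e(\gamma)+o(1)\}\eta^2,\qquad\mathrm E\{p^{-1}\operatorname{tr}\delta(T^*)-1\}^2=o(\eta^2). \tag{7}$$
It suffices to prove the corresponding statements in probability. Uniform integrability follows from the moment bounds above and, for $\gamma>0$, from $\delta(x)\le\gamma+\sqrt x$ and $|B|^2\le\|W\||Z|^2$. We also note that
$$\|B-HB\|_F^2\le\|W\|\,\|Z'1\|^2/n=O(\eta^2)\quad\text{in every }L^q. \tag{8}$$

Consider first $\gamma>0$. By Lemmas 2 and 3 and (8), both $B$ and $HB$ are typical. Moreover, $\delta(T)$, $\delta(T_c)$ and $\delta(T^*)$ differ by $o_p(1)$ in the norm $|\cdot|$, and (7) holds. It remains to prove that $|M-\delta(T)|\to_p0$. Note that $\|M\|\le\mathrm E(\|\tilde W\|\mid B)\le C+o_p(1)$ for a constant $C$.

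Fix a small $a>0$. Let $\Pi$ be the spectral projection of $T$ for $J:=(a,x_++1]$, and compress $T$ and $K$ to its range. Both compressions have bounded norms. Condition 1 of Lemma 5 holds by Lemma 1. Condition 3 holds by Lemmas 3 and 4, using maps $Q$ that act as the identity on the complement of that range. For continuous $f$, let $f_J(x):=f(x)1_J(x)/x$. Then
$$p^{-1}\operatorname{tr}\{f(T)\Pi K\Pi\}=\mathrm E\big[p^{-1}\operatorname{tr}\{\tilde Wf_J(T)\}\mid B\big]\to_p\int_Jf(x)\frac{\delta(x)}x\,dF(x),$$
which is condition 2 with $\varphi(x)=\delta(x)/x$.

Lemma 5 gives $|\Pi\{M-\delta(T)\}\Pi|\to_p0$. The rest of $\mathcal R$ has dimension $p\{F((0,a])+o_p(1)\}$, and both $M$ and $\delta(T)$ vanish on $\mathcal R^\perp$. Hence
$$|M-\Pi M\Pi|^2\le2C^2F((0,a])+o_p(1),\qquad|\delta(T)(I-\Pi)|^2\to_p\int_{(0,a]}\delta^2dF .$$
Letting $a\to0$ proves (6).

Consider next $\gamma=0$, so that $r=p$. Write $A=Q_0W^{1/2}$ with $Q_0$ orthogonal, and put $W_1:=Q_0'G'GQ_0/n$. This matrix is independent of $W$, and $T^*=W^{1/2}W_1W^{1/2}$. For any $p\times p$ matrix $L$, write $\hat L:=(L-I)/\eta$. By Lemma 3 and (8), each of $\hat T$, $\hat T_c$ and $\hat T^*$ equals $\hat W+\hat W_1+o_p(1)$ in operator norm. Also $\hat K=\hat M-\hat T+o_p(1)$, and all these norms are bounded.

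The matrices $\hat W$ and $\hat W_1$ have standard semicircular limits [3]. Being independent and orthogonally invariant, they are asymptotically free [7]. Hence $\hat T$ has a centered semicircular limit of variance two, which gives (7). By the symmetry of the joint limit in the two summands, $p^{-1}\operatorname{tr}\{f(\hat T)(\hat W-\hat T/2)\}\to0$ in $L^1$ for bounded continuous $f$.

Conditioning on $B$ gives condition 2 of Lemma 5 for $(\hat T,\hat K)$, with $\varphi(x)=-x/2$. By Lemmas 3 and 4, the gap in condition 3 is $O_p\{\kappa/(n\eta^2)\}=O_p(p^{1/2})$. So $|\hat M-\hat T/2|\to_p0$, which proves (6).

We now compute the information. Let $\xi:=\sqrt n\Sigma^{-1/2}(\bar x-\mu)$. The score of $X$ for $\Gamma$ is $(n/2)(W+\xi\xi'/n-I)$. A randomized statistic inherits differentiability in quadratic mean, and its score is the conditional expectation of the original score [18, Section 25.5.2]. Thus
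$$\mathcal I=\frac n2\,\mathrm E(\Delta\otimes\Delta),\qquad\Delta:=\mathrm E(W+\xi\xi'/n\mid Y)-I,$$
where $\Delta\otimes\Delta$ is the operator $\Gamma\mapsto\langle\Delta,\Gamma\rangle\Delta$.

Here $\mathrm E|\xi\xi'/n|^2=o(\eta^2)$. Also $\mathrm E(W\mid Y)=\mathrm E\{\mathrm E(W\mid B)\mid Y\}$, and $T_c$ is a function of $Y$. Let $\Delta^\circ$ be the traceless part of $\delta(T^*)$. Then (6) and (7) give $\mathrm E|\Delta-\Delta^\circ|^2=o(\eta^2)$. By the Cauchy–Schwarz inequality, $\mathcal I$ differs from $\mathcal I^\circ:=(n/2)\mathrm E(\Delta^\circ\otimes\Delta^\circ)$ by $o(np\eta^2)=o(d)$ in trace norm.

The orthogonal group acts irreducibly on traceless symmetric matrices, and the law of $\Delta^\circ$ is invariant. So $\mathcal I^\circ$ is a scalar on this space. By (7), the scalar equals $np\,\mathrm E|\Delta^\circ|^2/\{2(d-1)\}\to e(\gamma)$. This proves (i).

If $\Sigma$ is a multiple of $I$, the law of $\Delta$ is itself invariant. Then $\mathcal I$ is a scalar on traceless matrices, and (ii) follows from (i). Finally, by the Cramér–Rao inequality, the risk in (iii) is at least $(2/n)\operatorname{tr}\mathcal I^{-1}\ge2d^2/(n\operatorname{tr}\mathcal I)$. Together with (i), this proves (iii). ∎

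*Proof of Theorem 2.* Take first $\Sigma=I$, so that $W=S$ and $T_c=S_{\mathcal A}$. We claim that $HB$ is typical. Since (8) holds for all three methods, it suffices to show that $B$ is typical. For $\mathcal O$-SA and $\mathcal P$-SA this follows from Lemmas 2 and 3.

For $\mathcal J$-SA we use moments. The frame $U$ is uniform in $1^\perp$ and independent of the eigenvalues $l$. Its rows and columns are exchangeable. Any fixed number of distinct entries of $\sqrt nU$ converge, with all moments, to independent standard normals.

For $a\in\{0,1\}$ and $j\ge1$,
$$\operatorname{tr}(W^aT^j)=\sum l_{k_1}^{a+1}l_{k_2}\cdots l_{k_j}\,Z_{i_1k_1}Z_{i_1k_2}\cdots Z_{i_jk_j}Z_{i_jk_1}$$
is a sum over closed walks in a bipartite graph. The independent signs remove from the mean every walk that uses some edge an odd number of times. For each remaining walk, the product of the $Z$-entries has mean $O(n^{-j})$. Such a walk has at most $j+1$ vertices, with equality only for a tree in which every edge is used twice. For these trees the mean is $n^{-j}\{1+o(1)\}$, just as for $G/\sqrt n$. In the second moment, likewise, only pairs of disjoint such trees contribute to the leading order.

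Given $l$, the variables $p^{-1}\operatorname{tr}(W^aT^j)$ and $p^{-1}\operatorname{tr}(W^aT^{*j})$ therefore have asymptotically equal means and vanishing variances. The limit laws are compactly supported, so $B$ is typical.

SA is orthogonally equivariant, so the pair $(W,\delta(T_c))$ is invariant in law under conjugation by an independent Haar matrix. The first $k$ columns of such a matrix can be written as $N_0(N_0'N_0)^{-1/2}$, where $N_0$ is $p\times k$ standard Gaussian. Let $L_1,L_2$ be the traceless parts of $W$ and $\delta(T_c)$. Up to $o_p(1)$, the leading $k\times k$ blocks of $\sqrt pL_1$ and $\sqrt pL_2$ then have the joint law of $N_0'L_1N_0/\sqrt p$ and $N_0'L_2N_0/\sqrt p$.

Given $(L_1,L_2)$, every linear combination of these entries is a centered Gaussian quadratic form whose operator norm is $o_p(1)$, by Lemma 2. The entries are thus jointly asymptotically normal. The $(1,2)$ entries have covariances $p^{-1}\operatorname{tr}(L_iL_j)$, and they are uncorrelated with the other entries on or above the diagonal. By Lemma 2, $\sqrt n\,\delta(T_c)_{12}$ has limiting variance $e(\gamma)$, and its limiting covariance with $\sqrt nW_{12}$ is also $e(\gamma)$.

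The log-likelihood ratio of $X$ for a local sequence is
$$\tfrac12\sqrt n\operatorname{tr}\{\Gamma(W-I)\}-\tfrac14\|\Gamma\|_F^2+o_p(1),$$
and $\sqrt n(p^{-1}\operatorname{tr}W-1)\to_p0$. Le Cam's third lemma [18] gives $\sqrt n\,\delta(T_c)_{12}\rightsquigarrow\mathcal N(e(\gamma)\Gamma_{12},e(\gamma))$ along that sequence. This is the first claim.

For $\mathcal O$-SA the norm of $T_c$ is bounded, so the same argument applies to $T_c$ itself. The limiting variance is $(\int x^2dF-1)/\gamma=2$ and the limiting covariance is $(\int x\delta\,dF-1)/\gamma=1$. This gives the second claim.

Finally, let $\tilde\sigma$ be regular and take $\Gamma=h(e_1e_2'+e_2e_1')$, where $e_1,e_2$ are coordinate vectors. The log-likelihood ratio is $h\Lambda_n-h^2/2+o_p(1)$, with $\Lambda_n:=\sqrt n(W+\xi\xi'/n)_{12}$. Under $\Sigma=I$, we have $\mathrm E\Lambda_n^2=1$, and $\mathrm E\{\mathrm E(\Lambda_n\mid Y)^2\}\to e(\gamma)$ by Theorem 1(ii).

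Along a subsequence, $(\sqrt n\tilde\sigma,\Lambda_n)\rightsquigarrow(\tau,\Lambda)$. Let $\phi$ be bounded and smooth with bounded derivative. Regularity and the third lemma give $\mathrm E\phi(\tau+h)=\mathrm E\{\phi(\tau)\exp(h\Lambda-h^2/2)\}$. Differentiating at $h=0$,
$$\mathrm E\phi'(\tau)=\lim\mathrm E\{\phi(\sqrt n\tilde\sigma)\,\mathrm E(\Lambda_n\mid Y)\}\le\{e(\gamma)\,\mathrm E\phi(\tau)^2\}^{1/2}.$$
If $\tau$ has finite variance, take $\phi(x)=c\tanh\{(x-\mathrm E\tau)/c\}$ and let $c\to\infty$. This gives $\mathrm{Var}(\tau)\ge1/e(\gamma)$. ∎

*Proof of Theorem 3.* Put $Y_0:=Y-1\bar x'$ and $S_0:=Y_0'Y_0/n=\Sigma^{1/2}T\Sigma^{1/2}$. Let $\Pi_x$ be the eigenprojections of $S_0$, and let $\beta_n$ be the measure with mass $v'\Pi_xv$ at each eigenvalue $x$. With the coupling of Lemma 3, $S_0$ and $S_0^*:=\Sigma^{1/2}T^*\Sigma^{1/2}$ have the same kernel and differ by $o_p(1)$ in norm.

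By invariance, $m_n(z):=v'(T^*-z)^{-1}v\to_p-(1+t)/z$. The Sherman–Morrison formula gives
$$v'(S_0^*-z)^{-1}v=\frac{m_n(z)}{1+\theta+\theta zm_n(z)}\to_p\frac{1+t(z)}{z\{\theta t(z)-1\}}. \tag{9}$$
So $\beta_n$ converges weakly in probability to the law $\beta$ with this Stieltjes transform.

Put $t_0:=1/\theta$. An atom of $\beta$ at $x>0$ requires $t(x)=t_0$, and hence $x=\psi(t_0)$. If $t(x)=t_0$, then (4) and (9) give
$$\beta\{x\}=-t_0(1+t_0)\frac{\psi'(t_0)}{\psi(t_0)}=1-2\rho. \tag{10}$$

Let $w_n$ be the squared length of the projection of $v$ onto the kernel of $T^*$. Then $\mathrm Ew_n=(p-r)/p$ and $w_n\to_pF\{0\}$. Taking residues at zero in (9) shows that
$$\beta_n\{0\}=\frac{w_n}{1+\theta-\theta w_n}\le w_n,\qquad\beta_n\{0\}\to_p\beta\{0\}.$$
Weak convergence thus persists when the atoms at zero are removed. By (10) and the portmanteau theorem,
$$\max_{x>0}\beta_n\{x\}\le(1-2\rho)_++o_p(1). \tag{11}$$

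For the lower bound, draw $v$ uniformly and then draw $\mu\sim\mathcal N_p(0,(1+\theta)I-\Sigma/n)$. Under this prior, $\bar x$ is independent of $(v,Y_0)$. Every estimator therefore satisfies $\mathrm E(\hat v'v)^2\le\mathrm E\|\Phi\|$, where $\Phi:=\mathrm E(vv'\mid Y_0)$.

The joint law is invariant under $(v,Y_0)\mapsto(Qv,Q_1Y_0Q')$ for orthogonal $Q,Q_1$. By averaging over this compact group, we may take $\Phi$ to be equivariant. If $Q$ commutes with $S_0$, then $Q_1Y_0Q'=Y_0$ for some $Q_1$, so $Q$ commutes with $\Phi$. It follows that
$$\Phi=\sum_xc_x\Pi_x,\qquad c_x=\frac{\mathrm E(v'\Pi_xv\mid Y_0)}{\operatorname{rank}\Pi_x}.$$
If $S_0$ has a kernel, its dimension is $p-r$, so $\mathrm Ec_0\le1/p$. By (11), $\mathrm E\|\Phi\|\le(1-2\rho)_++o(1)$. This proves the lower bound.

The upper bound is trivial unless $2\rho<1$, which is equivalent to $\theta>\theta_c:=u_+-2$. The function $\psi$ decreases on $(0,1/\theta_c)$. Using $\theta_c^2=\gamma(\theta_c+2)$, (3) and Lemma 1, we find
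$$\psi(1/\theta_c)=\frac{4(1+\theta_c)^3}{(2+\theta_c)^2}=x_+ .$$
On $(x_+,\infty)$, the function $t$ is continuous and positive, and it vanishes at infinity. By (4) it never equals $1/\theta_c$ there, so it is the inverse of $\psi$ on $(0,1/\theta_c)$. Hence $\beta$ has an atom of mass $1-2\rho$ at $\psi(t_0)>x_+$.

The limit (9) is unchanged when $T^*$ is replaced by $B^{*\prime}HB^*$. So the spectral measure of $S_{\mathcal O}$ at $v$ also converges to $\beta$. By interlacing, the second largest eigenvalue of $S_{\mathcal O}$ is at most $x_++o_p(1)$. The atom must therefore come from the leading eigenvector, whose squared overlap with $v$ converges to $1-2\rho$. The risk of this estimator does not depend on $(\mu,v)$, which completes the proof. ∎

*Proof of Proposition 1.* Let $(X_1\mid X_2)$ now denote the centered padded data, and identify $1^\perp$ with $\mathbb R^{n-1}$. The centered release is $(HZU')(X_1\mid X_2)$. Since $r=n-1$, the map $HZU'$ is almost surely invertible on $1^\perp$. Therefore
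$$Y_1'(Y_2Y_2')^+Y_1=X_1'(X_2X_2')^{-1}X_1 .$$
By [12, Theorem 3.2.11], the right side is distributed as $(X_1'X_1)^{1/2}\Omega^{-1}(X_1'X_1)^{1/2}$. Here $\Omega$ is a $k\times k$ standard Wishart matrix with $q-n+1+k$ degrees of freedom, independent of $X_1$. As $\mathrm E\Omega^{-1}=I_k/(q-n)$ and $\mathrm E(X_1'X_1)=(n-1)\Sigma$, the estimator is unbiased.

By the central limit theorem and the delta method, $X_1'X_1$ and $\Omega$ contribute independent normal limits. Their covariance matrices are $1$ and $1/(\gamma-1)$ times that of the original sample covariance matrix, and these factors sum to $\gamma/(\gamma-1)$. ∎
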